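# The exact range of semidefinite representability of higher-order Lagrangian optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multipliers that satisfy, in one given direction, the Lagrangian sufficient condition of Jiménez and Novo for a strict local minimizer of order $k$. They form a convex set. We consider problems in $n$ variables with finitely many equality and inequality constraints, a set constraint, and data of class $C^k$. We prove that this set is always described by a linear matrix inequality with auxiliary variables if and only if $n\le2$, or $n=3$ and $k\le8$, or $n=4$ and $k\le5$, or $k\le4$. For $k\le4$ we give an explicit description of polynomial size. For every remaining pair $(n,k)$ we construct a polynomial problem to which the condition applies, but whose multipliers have no such description of any size.

**Keywords** Optimality conditions · Strict minimizer of higher order · Studniarski derivative · Spectrahedral shadow

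A point $x_0\in M\subset\mathbb R^n$ is a strict local minimizer of order $k$ of $f$ on $M$ if, for some $\alpha>0$,

$$f(x)>f(x_0)+\alpha\|x-x_0\|^k\quad\text{for all }x\in M\setminus\{x_0\}\text{ near }x_0 .$$

Studniarski (1986) characterized these points by a lower directional derivative of order $k$. Jiménez and Novo (2008, Theorem 3.5) obtained a sufficient condition that asks, in each critical direction, for a multiplier making this derivative of the Lagrangian positive. They point out that calculating the derivatives is a practical obstacle.

For $k=2$ and smooth data, the multipliers in a given direction are described by linear equations and inequalities. For larger $k$ they still form a convex set, so one may hope to find them by semidefinite programming.

Ahmadi and Zhang (2022) showed that local minimality is tractable for cubic polynomials. For quartics it is NP-hard (Murty and Kabadi 1987). Scheiderer (2018) proved that a cone of nonnegative forms has a semidefinite description only in the cases of Hilbert (1888), where every nonnegative form is a sum of squares. Bodirsky, Kummer and Thom (2022) treated polynomials with prescribed support by means of positive maps on real closed fields. These two papers concern global nonnegativity, whereas the present condition is local and its cone is in general neither open nor closed.

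In this paper we determine all dimensions and orders for which a semidefinite description always exists, for $C^k$ data and finitely many constraints. The largest admissible order is 8 in dimension three, 5 in dimension four and 4 in higher dimension. There is no restriction in dimensions one and two. We know of no earlier result on this question. Section 2 proves the lower bounds and Section 3 the matching positive results.

## 1 Notations and preliminaries

We consider the problem

$$\operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in Q,\tag{1}$$

where $Q\subset\mathbb R^n$, $K=\mathbb R^{m_1}_+\times\{0\}\subset\mathbb R^{m_1+m_2}$, and $f,g$ are of class $C^k$ near a feasible point $x_0$. Let $K^+$ be the positive polar cone and $L_\mu=f+\langle\mu,g\rangle$. A direction $v\ne0$ is *critical* if it lies in the contingent cone $T(Q,x_0)$, $\nabla f(x_0)v\le0$ and $\nabla g(x_0)v\in\operatorname{cl}\operatorname{cone}(-K-g(x_0))$.

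**Definition 1.1** The lower Studniarski derivative and the multiplier set of order $k$ are

$$\underline d^k f(x_0,v)=\liminf_{(t,u)\to(0^+,v)}\frac{f(x_0+tu)-f(x_0)}{t^k},$$

$$M_k(v)=\{\mu\in K^+:\langle\mu,g(x_0)\rangle=0,\ \underline d^kL_\mu(x_0,v)>0\}.$$

The theorem of Jiménez and Novo says that, for $k>1$, $x_0$ is a strict local minimizer of order $k$ if $M_k(v)\neq\emptyset$ for every critical $v$.

**Definition 1.2** A *spectrahedral shadow*, briefly a *shadow*, is a set $\{a:\exists b,\ A(a,b)\succeq0\}$, where $A$ is an affine map into real symmetric matrices.

Shadows are preserved by affine images and preimages, finite intersections, closures, conic hulls, duality and convex hulls of finite unions (see Scheiderer 2018 and its references).

We normalize $x_0=0$ and $v=e_1$, and write points as $(t,z)\in\mathbb R\times\mathbb R^{n-1}$. To a polynomial $P$ of degree at most $k$ with $P(0)=0$ we associate

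$$F(t,w)=P(t,tw)=\sum_{j=1}^kt^jp_j(w),\qquad\deg p_j\le j .$$

We call $j$ the *level*. Then $\underline d^kP(0,e_1)>0$ if and only if, for some $\varepsilon>0$,

$$F(t,w)\ge\varepsilon t^k\quad\text{for }0\le t\le\varepsilon,\ \|w\|\le\varepsilon .\tag{2}$$

Let $S_{n,k}$ be the convex semialgebraic cone of all such $F$. Put

$$\kappa(1)=\kappa(2)=\infty,\qquad\kappa(3)=8,\qquad\kappa(4)=5,\qquad\kappa(n)=4\quad(n\ge5).$$

**Theorem 1.3** *The following are equivalent:*

(a) $k\le\kappa(n)$;

(b) $S_{n,k}$ *is a shadow;*

(c) $M_k(v)$ *is a shadow for every problem* (1) *in $n$ variables and every $v\ne0$.*

The derivative depends only on the Taylor polynomial of degree $k$, which is affine in $\mu$. Hence (b) implies (c). Theorem 2.2 shows that (c) implies (a). The cone $S_{n,k}$ is a linear preimage of $S_{n+1,k}$, and of $S_{n,k+1}$ under $F\mapsto tF$. So (a) implies (b) by Theorems 3.1, 3.3 and 3.6.

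We write *sos* for "sum of squares" and use Bochnak et al. (1998) for real algebraic geometry. The next lemma collects known facts.

**Lemma 1.4** *Let $R$ be a real closed field.*

(i) *A nonnegative polynomial of degree at most 4 in two variables, or a nonnegative ternary quartic form, is sos. So is a nonnegative polynomial of degree at most 2 in $u$ with coefficients in $R[\sigma]$ or $R[\sigma,\sigma^{-1}]$. A polynomial nonnegative on the unit circle is sos in its coordinate ring.*

(ii) *A Nash germ that is nonnegative near $0\in R^m$ is sos in the formal power series ring if $m\le2$, or if $m=3$ and its order is at most 2.*

(iii) *If $w^TAw+c(w)\ge0$ near $0$, with $c$ a cubic form, then $A\succeq0$ and $c$ lies in the square of the ideal generated by the entries of $Aw$.*

Part (i) consists of Hilbert's theorem, the sos decomposition of positive semidefinite univariate matrix polynomials (Choi et al. 1980), and the Fejér–Riesz theorem. Part (iii) is in Ahmadi and Zhang (2022). Both transfer to $R$ by Tarski's principle.

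For (ii), Scheiderer (2001) proves that positive semidefinite elements of a two-dimensional regular local $R$-algebra are sos. The case $m=3$ follows by *splitting*. If $\partial_mG(0)=0<\partial_m^2G(0)$ and $z_m=\eta(z')$ solves $\partial_mG=0$, then $G$ is a square plus $G(z',\eta(z'))$.

## 2 Necessary conditions

All our counterexamples come from one cone. The proof below combines Scheiderer's (2018) rescaling at a general point with fractional powers, as in Bodirsky et al. (2022). The polynomial $q_0$ is modeled on a sextic of Stengle (1979).

**Lemma 2.1** *Let $N$ be the cone of polynomials in $\operatorname{span}\{t^rx^a:3r+a\le6\}$ that are nonnegative on the half-plane $t\ge0$. Then $N$ is not a shadow.*

*Proof* Suppose that it is. Apply Scheiderer (2018, Theorem 3.3) to the dual cone and take a semialgebraic section. We obtain a finite dimensional space $U$ of semialgebraic functions on the half-plane such that every element of $N$ is a sum of squares of elements of $U$.

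The functions of a basis of $U$ satisfy squarefree polynomial equations and are continuous off a curve. For general $a_0$, the leading coefficients and discriminants of these equations vanish near $(0,a_0)\in\mathbb C^2$ only on $t=0$. The roots then become meromorphic after a substitution $t=s^d$. Thus, for small $t>0$ and small $|x|$, each $u(t,a_0+x)$ with $u\in U$ is a convergent series in $t^{1/d}$ and $x$, with exponents of $t$ bounded below.

Choose a basis $u_i$ of these germs whose lowest homogeneous parts $\hat u_i$, of degrees $\omega_i$, are linearly independent. Put

$$q_0=(t-x-x^3)^2+x^5 .$$

This belongs to $N$, since for $x<0$ and $t\ge0$ the square is at least $x^2(1+x^2)^2\ge|x|^5$. Hence $q_0(t/\varepsilon,(x-a_0)/\varepsilon)\in N$ for all $\varepsilon>0$. It follows that

$$q_0=b_\varepsilon^TA_\varepsilon b_\varepsilon,\qquad A_\varepsilon\succeq0,\qquad (b_\varepsilon)_i=\varepsilon^{-\omega_i}u_i(\varepsilon t,a_0+\varepsilon x)\longrightarrow\hat u_i(t,x),$$

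on each compact subset of $\{t>0\}$, for small $\varepsilon$. Evaluation at points where the matrix of values of the $\hat u_i$ is invertible shows that $A_\varepsilon$ is bounded. In the limit, $q_0=\sum h_i^2$, where each $h_i$ is a finite combination of terms $t^rx^a$ with $r\in\mathbb Q$ and $a\in\mathbb N$.

Extreme terms cannot cancel in a sum of squares, so $r\ge0$ and $3r+a\le3$. Thus each $h_i$ has the form

$$ct+\sum_{0\le r<1}t^r\pi_r(x),\qquad\deg\pi_r\le3-3r .$$

On the curve $t=x+x^3$, $x\to0^+$, we have $q_0=x^5$, and so $h_i=O(x^{5/2})$. There the expansion of $t^r\pi_r(x)$ has exponents in $r+\mathbb N$, so terms with different $r\in[0,1)$ cannot cancel. If $\pi_r\ne0$ for some $0<r<1$, its order $l$ at $0$ therefore satisfies

$$5/2-r\le l\le3-3r .$$

This forces $l=2$, and then $1/2\le r\le1/3$, which is impossible. Hence the $h_i$ are polynomials and $q_0\ge0$ on $\mathbb R^2$. But $q_0(-2,-1)=-1$. □

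**Theorem 2.2** *Let $k>\kappa(n)$. There is a problem* (1) *in $n$ variables, with polynomial data and inequality constraints only, such that:*

(a) $0$ *is a strict local minimizer of order $k$ and of no smaller order;*

(b) *the critical directions are the positive multiples of $e_1$;*

(c) $M_k(e_1)$ *is nonempty and is not a shadow.*

*Proof* Let $\mathcal H_l$ denote the forms of degree $l$ in $w$. Consider the following spaces.

| $(n,k)$ | space | weight of $w$ (with $t$ of weight 1) |
|---|---|---|
| $(3,9)$ | $V_1=t^6\mathcal H_6+t^7\mathcal H_4+t^8\mathcal H_2+\mathbb Rt^9$ | $1/2$ |
| $(4,6)$ | $V_2=t^4\mathcal H_4+t^5\mathcal H_2+\mathbb Rt^6$ | $1/2$ |
| $(5,5)$ | $V_3=t^4\mathcal H_4+\mathbb Rt^5$ | $1/4$ |

Every other pair with $k>\kappa(n)$ is reached from one of these by adding unused variables and multiplying the space by a power of $t$. Call the resulting space $V$. It is weighted homogeneous and contains $t^k$. Hence

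$$\operatorname{cl}(S_{n,k}\cap V)=V^+:=\{F\in V:F\ge0\text{ for all }t\ge0\text{ and all }w\}.$$

We show that $V^+$ is not a shadow.

The cone $N$ is the preimage of $V_1^+$ under $q\mapsto t^6w_2^6\,q(t/w_2^2,w_1/w_2)$.

For $t^4G\in V_2$ put $\rho(G)=G(t,1,x,x^2)$. Every $q\in N$ is of the form $\rho(G)$. By homogeneity and continuity, such a $G$ is nonnegative on $\{t\ge0,\ w_1w_3=w_2^2\}$. By compactness, for each $\varepsilon>0$ the polynomial

$$G+\varepsilon(t^2+\|w\|^4)+c\,(w_1w_3-w_2^2)^2$$

is nonnegative on $\{t\ge0\}$ when $c$ is large. The map $\rho$ annihilates the last term. Therefore $N$ is a linear section of $\operatorname{cl}\rho(t^{-4}V_2^+)$.

Finally, $V_2^+$ is the preimage of $V_3^+$ under $t^4G(t,w)\mapsto t^4G(w_4^2,w)$. So Lemma 2.1 applies in all three cases.

Now let $F_i(t,w)=P_i(t,tw)$ be the vertices of a simplex in $V$ with $0$ in its interior. Consider

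$$\operatorname{Min}z_1\quad\text{subject to}\quad P_i(t,z)-z_1\le0\ \ \forall i,\qquad(t,z)\in Q=\{t\ge0,\ \|z\|\le t^2\}.$$

Property (b) is immediate. On $Q$ we have $P_i=c_it^k+O(t^{k+1})$, where $c_i$ is the coefficient of $t^k$, and $c=\max c_i>0$. The points $(t,(c+1)t^k,0,\dots,0)$ are feasible for small $t>0$. This gives (a).

Since $L_\mu=(1-\sum\mu_i)z_1+\sum\mu_iP_i$, we obtain

$$M_k(e_1)=\Big\{\mu\ge0:\sum\mu_i=1,\ \sum\mu_iF_i\in S_{n,k}\Big\}.$$

This set is nonempty, because the simplex contains a positive multiple of $t^k$. The closed conic hull of its image under $\mu\mapsto\sum\mu_iF_i$ is $V^+$. This proves (c). □

**Remark 2.3** (1) Taking for $V$ copies of the full spaces of ternary sextics or quaternary quartics, Scheiderer's theorem gives failure from the orders 12, 8 and 5 in dimensions 3, 4 and 5. Lemma 2.1 provides the exact values 9 and 6 in the first two cases.

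(2) If $q$ is a quartic form and $P=q(z)+t^5$, then $\underline d^5P(0,e_1)>0$ if and only if $q\ge0$. So, with $n$ as part of the input, testing a single direction at order five is NP-hard (Murty and Kabadi 1987).

## 3 Sufficient conditions

We begin with order four, where the description is explicit. Put $x=(t,z)$ and $y=(z,t^2)$.

**Theorem 3.1** *A polynomial $P$ of degree at most 4 with $P(0)=0$ satisfies $\underline d^4P(0,e_1)>0$ if and only if*

$$P=\sum_{j=1}^4(c_jt^j+r_j)+y^THy+t\,z^TAz+\sum_{i,l}(a_{il}^Ty)z_ix_l+\sum_iz_i\,z^TA_iz,\tag{3}$$

*where:*

(a) $c_j\ge0$, $c_4>0$, $H\succeq0$ *and* $A\succeq0$;

(b) $r_j$ *is a combination of monomials of degrees $j,\dots,4$ other than $t^j$, and $r_j=0$ if $c_j=0$;*

(c) $a_{il}\in\operatorname{range}H$, *and the symmetric matrices $A_i$ have their columns in* $\operatorname{range}A$.

*In particular, $S_{n,4}$ has a semidefinite description of size $O(n^4)$.*

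*Proof* Assume (3) and put $\Sigma=\sum c_jt^j+y^THy+tz^TAz\ge c_4t^4$. Let $t\to0^+$ and $z=o(t)$. Then

$$r_j=o(t^j),\qquad a_{il}^Ty=O(\sqrt\Sigma),\qquad z_ix_l=o(t^2),\qquad z^TA_iz=O(z^TAz).$$

Hence $P=(1+o(1))\Sigma$, and the derivative is positive.

Conversely, assume (2) and let $P_j$ be the homogeneous parts of $P$. If $P_1(e_1)>0$, take $c_1=P_1(e_1)$, $c_4=1$ and put the remainder in $r_1$. Otherwise $P_1=0$. If $P_2(e_1)>0$, proceed likewise with $r_2$. Otherwise $P_2=z^TH_0z$ with $H_0\succeq0$.

Let $\Pi$ be the orthogonal projection onto $\ker H_0$. Write

$$P_3=P_3(t,\Pi z)+2t^2b^Tz+\sum_{i,l}(b_{il}^Tz)z_ix_l,\qquad b,b_{il}\in\operatorname{range}H_0 .$$

Choose $\gamma>b^TH_0^+b$, where $H_0^+$ is the pseudoinverse. Then $H=\begin{pmatrix}H_0&b\\b^T&\gamma\end{pmatrix}\succeq0$, and its range contains $a_{il}=(b_{il},0)$.

If $P_3(e_1)>0$, take $c_3=P_3(e_1)$, $c_4=1$ and put the remainder in $r_3$. Otherwise, apply Lemma 1.4(iii) to $P_3(1,\Pi w)$, which is nonnegative near $0$ by (2). This gives $A$ and the $A_i$. Evaluating $P$ on $z=-t^2H_0^+b$ gives $P_4(e_1)>b^TH_0^+b$. So $\gamma$ can be chosen with $c_4=P_4(e_1)-\gamma>0$, and (3) follows.

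For $H\succeq0$, the condition $a\in\operatorname{range}H$ means that $\begin{pmatrix}H&a\\a^T&\lambda\end{pmatrix}\succeq0$ for some $\lambda$. Its scalar case expresses (b) and $c_4>0$. Counting these blocks gives the size. □

For small dimensions we need a criterion along arcs. Let $R,R'$ be real closed extensions of $\mathbb R$, and let $S_{n,k}(R)$ be defined by (2) over $R$.

A *test ring* is a commutative ring $B$ that contains copies of $R$ and $R'$ as subfields and in which $\sum b_i^2=0$ implies that all $b_i=0$. An *arc* is given by $t=s^d$, with $d>0$ even, and $w(s)\in(sR'[[s]])^{n-1}$. A series in $B[[s]]$ is *good* if it is zero or its lowest nonzero coefficient is sos in $B$. Every sos in $B[[s]]$ is good.

**Lemma 3.2** *Suppose that $F(s^d,w(s))\in B[[s]]$ is good for all $R,R',B$, all arcs and all $F\in S_{n,k}(R)$. Then $S_{n,k}$ is a shadow.*

*Proof* The first part is the preservation argument of Bodirsky et al. (2022). Suppose that $S=S_{n,k}$ is not a shadow. Being convex, it is not a finite union of shadows. By the compactness theorem of first-order logic, there are $R$ and $F\in S(R)$ such that $F\notin W(R)$ for every shadow $W\subset S$.

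Introduce an unknown $\Lambda(c)$ for each $c\in R$. Require that these unknowns satisfy every real linear matrix inequality satisfied by the corresponding elements of $R$. Require also that $\Lambda F\notin S$, where $\Lambda$ acts on coefficients. Finitely many of these inequalities define by projection a shadow $W$ with $F\in W(R)$. Then $W\not\subset S$, so each finite set of requirements can be met in $\mathbb R$. By compactness, all of them can be met in some $R'$.

The resulting map $\Lambda:R\to R'$ is $\mathbb R$-linear, fixes 1 and preserves positive semidefinite matrices. Applying it to $\begin{pmatrix}c&1\\1&1/c\end{pmatrix}$ shows that $\Lambda(c)>0$ when $c>0$.

Define $\Phi:R\otimes_{\mathbb R}R'\to R'$ by $\Phi(a\otimes b)=\Lambda(a)b$. It is nonnegative on squares. By the Cauchy–Schwarz inequality, $\{c:\Phi(c^2)=0\}$ is an ideal on which $\Phi$ vanishes. The quotient $B$ is a test ring, and $\Phi$ is positive on its nonzero sums of squares.

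Write $F=F_0+\varepsilon t^k$ with $F_0\in S(R)$ and $\varepsilon>0$. Since $\Lambda F\notin S(R')$, the polynomial $\Lambda F_0$ is negative at points with $t>0$ arbitrarily near $0$. Curve selection gives an arc along which $\Lambda F_0$ has a negative lowest coefficient. But this series is the image under $\Phi$ of the good series $F_0(s^d,w(s))$. This is a contradiction. □

**Theorem 3.3** *The cones $S_{2,k}$, $k\ge1$, and $S_{4,5}$ are shadows.*

*Proof* By Lemma 3.2 it suffices to show that $F(s^2,w)$ is sos in $R[[s,w]]$. For $n=2$ this is Lemma 1.4(ii).

For the other case we prove the following by induction on $m\le3$: if a Nash germ $P$ at $0\in R^{1+m}$ satisfies $P(t,tw)\ge\varepsilon t^5$ for small $t\ge0$ and small $w$, then $P(s^2,s^2w)$ is sos.

Write $P(t,tw)=t^jG(t,w)$ with $p=G(0,\cdot)\ne0$. The polynomial $p$ has degree at most $j\le5$ and is nonnegative near $0$. If $p(0)>0$, then $G$ is a square; this covers $m=0$. Otherwise $2\le j\le4$, and $p$ has order 2 or 4.

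If $j=4$, then $G=p+tG_1$ with $G_1(0)>0$, and $p$ is sos by Lemma 1.4(i) or (ii).

If $j=3$, then $p$ has order 2. Choose linear coordinates that diagonalize its Hessian and split off $w_m$. This gives $G=\text{square}+H(t,w')$, with $H\ge\varepsilon t^2$ for $t\ge0$. If the Hessian has rank at least 2, Lemma 1.4(ii) applies to $H(s^2,w')$. If it has rank 1, then $w_m^2$ divides $p$ by Lemma 1.4(iii). Hence $H=tH_1$ with $H_1\ge\varepsilon t$. Either $H_1(0)>0$, or $H_1=H_1(0,w')+tH_2$ with $H_2(0)>0$. In the latter case $H_1(0,w')$ is sos by Lemma 1.4(ii).

If $j=2$, the quadratic part of $P$ is $p(z)$. After diagonalizing it, splitting gives $P=\text{square}+P(t,z',\eta(t,z'))$, with $\eta$ of order at least 2. The last germ satisfies the hypothesis with $m-1$ in place of $m$. □

It remains to treat $(n,k)=(3,8)$. We use the following consequences of the fact that a test ring $B$ embeds in a product of real closed fields.

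**(B1)** A polynomial over $R$ that vanishes on the $R$-solutions of a system of equations over $R$ also vanishes on its $B$-solutions.

**(B2)** If a tuple over $B$ satisfies a system with finitely many $R$-solutions, then $B$ is a finite product of test rings in each of which the tuple is an $R$-point. This follows from (B1) and the Chinese remainder theorem.

A series that is good in each factor is good. So in (B2) we may assume that the tuple is an $R$-point.

**Lemma 3.4** *Let $C$ be $R[\sigma,\sigma^{-1}]$ or the coordinate ring of the unit circle, and let $\Gamma$ be its set of $R$-points. Let $E$ be a quotient of elements of $C[u,s]$ whose denominator equals 1 at $u=s=0$. Assume that $E\ge0$ near each point $(\sigma,0,0)$, $\sigma\in\Gamma$, and that*

$$E(\sigma,u,0)=\lambda u^2+O(u^3),$$

*where $\lambda\in C$ is positive on $\Gamma$, squarefree, and constant in the case of the circle. Then $E(\sigma(s),u(s),s)$ is good for every $B[[s]]$-point $\sigma(s)$ of the curve and every $u(s)\in sB[[s]]$.*

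*Proof* If $\sigma(0)$ is a zero of a nonzero element of $C$, we may assume by (B2) that it lies in $\Gamma$. At $(\sigma(0),0,0)$ the germ $E$ has order 2, and Lemma 1.4(ii) concludes. Suppose that this does not happen.

Let $u(s)=s^\omega u_1(s)$, starting with $\omega=1$. Write

$$E(\sigma,s^\omega u,s)=s^W(\psi(\sigma,u)+O(s)),\qquad\psi\ne0 .$$

Then $W\le2\omega$ and $\psi\ge0$ on $\Gamma\times R$. If $W<2\omega$, then $\psi$ has degree at most 1 in $u$, so $\psi\in C$. Otherwise $\psi=\lambda u^2+2bu+c$. In both cases $\psi$ is sos by Lemma 1.4(i); for the circle, complete the square first. So we are done unless $\psi(\sigma(0),u_1(0))=0$.

In that event $\psi\notin C$. The element $\lambda c-b^2$ vanishes at the real zeros of $\psi$, hence at $\sigma(0)$ by (B1). It is therefore zero. Since $\lambda$ is squarefree, $\psi=\lambda(u-r)^2$ with $r\in C$, and (B1) gives $u_1(0)=r(\sigma(0))$.

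Take $u-s^\omega r(\sigma)$ as the new variable $u$. The hypotheses persist, and now $u(s)=O(s^{\omega+1})$. The series in question is unchanged and has order greater than $2\omega$. If this process never stops, the series is zero. □

From now on $w=(x,y)$, and $t,x,y$ have weights $1,\alpha,\beta$, with $\alpha,\beta$ positive rationals. Let $p,q$ be the coprime positive integers with $p\alpha=q\beta$, and put $\zeta=x^py^{-q}$. Every weighted homogeneous polynomial in $x,y$ is a monomial times a polynomial in $\zeta$.

**Lemma 3.5** *Let $D\le8$. For $4\le j\le8$, let $\varphi_j\in R[x,y]$ have degree at most $j$ and be zero or weighted homogeneous of weight $D-j$. Assume that $\sum t^j\varphi_j\ge0$ for $t\ge0$, and put $\varphi=\sum\varphi_j$. Then $\varphi(\xi)$ is sos in $B$ for every $\xi\in(R'\setminus\{0\})^2$.*

*Proof* We first note:

**(W)** A weighted homogeneous polynomial that is nonnegative on the open quadrant with the signs of $\xi$ has an sos value at $\xi$.

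Indeed, after sign changes $\xi>0$. The polynomial is a monomial times $\pi(\zeta)$, where $\pi(\tau^2)$ is sos in $R[\tau]$, and monomials in $\xi$ are squares in $R'$.

The lowest and highest nonzero $\varphi_j$ are nonnegative. By (W) we may assume that at least three levels occur. We may also assume that $\alpha\ge\beta$.

The vertices of the Newton polygon of $\varphi$ have even coordinates, and $\deg\varphi\le7$ since $\varphi_8$ is constant. By Lemma 1.4(i) we may therefore assume that $\deg\varphi=6$ and $\deg_x\varphi\ge4$. A monomial of degree 6 in $\varphi$ has level at least 6, and so has weight at most 2. In particular $\beta\le1/3$. Whenever the levels are $6,7,8$, we have $D=8$ and we normalize $\varphi_8=1$.

*Case 1: $\alpha=\beta$.* The monomials of degree 6 have the lowest level. So the levels are $6,7,8$, with degrees $6,3,0$. As $\varphi_7$ is odd, $t^2+t\varphi_7+\varphi_6\ge0$ for all $t\in R$. Apply (W) to the last term of

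$$\varphi=(1+\varphi_7/2)^2+(\varphi_6-\varphi_7^2/4).$$

*Case 2: $\alpha>\beta$, and $x^6$ or $x^4y^2$ occurs.* Let $\omega$ be the weight of this monomial. Then $4\alpha<\omega\le2$. Monomials of degree at most 5 have weight at most $5\alpha<\omega+1$, so their level exceeds 5. Thus the levels are $6,7,8$.

All weights are at most $6\alpha<2\omega$, and weight 2 occurs. Hence $\omega=2$. The only other monomial of degree at most 6 that could have this weight is $x^5$, which is excluded by $\varphi_6\ge0$. So $\varphi_6=h^2$, where $h$ is a single term, chosen positive on the quadrant of $\xi$. Taking $t=h$ gives $\varphi_7+2h\ge0$ there. Apply (W) to the last term of

$$\varphi=(1-h)^2+(\varphi_7+2h).$$

In the remaining cases $\alpha>\beta$, $x^4$ is a vertex, and every monomial $x^ay^b$ of $\varphi$ has $2a+b\le8$. We use that the weights of these monomials are congruent modulo 1.

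*Case 3: $x^2y^4$ is a vertex.* The integer $2\alpha-4\beta$ lies in $(-1,2)$.

If it is 0, then $x^2y^4$ has the lowest level. So the levels are $6,7,8$, $\beta=1/4$ and $2a+b\in\{0,4,8\}$. Thus $\varphi=\psi(x,y^2)$, where $\psi$ has degree 4 and only terms of even degree. It is nonnegative on a half-plane, hence everywhere, and so it is sos.

If it is 1, then $x^2y^4$ has weight $1+8\beta$. So its level is 6, and $\beta\le1/8$. The level of $x^ay^b$ is

$$7-a/2+(8-2a-b)\beta .$$

For even $a$, integrality allows only $x^4$, $x^2y^4$ and, when $\beta=1/8$, the constant. The constant must occur, since otherwise the polygon is a segment with two levels. For odd $a$, only $xy^2$ is then allowed. So $\varphi=cx^4+\psi(xy^2)$ with $c>0$. Letting $x\to0$ with $xy^2$ fixed gives $\psi\ge0$, and $\varphi$ is sos.

*Case 4: $y^6$ is a vertex and $x^2y^4$ is not.* Then $4\alpha\equiv6\beta\pmod1$. Neither $y^4$ nor $x^2y^2$ occurs, since either would give $2\beta\equiv0$. So any third vertex is $1$, $x^2$ or $y^2$.

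If $1$ or $x^2$ occurs, then $4\alpha\equiv6\beta\equiv0$, so $\beta\in\{1/6,1/3\}$. Every monomial satisfies $4b\beta\equiv0$, and hence $3\mid b$. We also have $3\mid b$ if there is no third vertex. Then $\varphi=\psi(x,y^3)$, with $\psi$ nonnegative and quadratic in its second variable.

If $y^2$ occurs, then $\beta=1/4$, $8\alpha$ is an odd integer, and $8\alpha a+2b\equiv4\pmod8$. So $a$ and $a/2+b$ are even. Then $\varphi=\psi(x^2,y)$, with $\psi$ invariant under the change of both signs. Hence $\psi$ is nonnegative, and it is quadratic in its first variable.

In both subcases Lemma 1.4(i) concludes. □

**Theorem 3.6** *The cone $S_{3,8}$ is a shadow.*

*Proof* We verify the hypothesis of Lemma 3.2. Fix $F\in S_{3,8}(R)$, a test ring and an arc.

If the lowest level $j$ of $F$ is at most 3, then $F(s^2,w)/s^{2j}$ has order at most 2, and Lemma 1.4(ii) applies. That lemma also applies if $x(s)=0$ or $y(s)=0$. So we assume that all levels are at least 4 and that

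$$x(s)=\xi_1s^{d\alpha}+\cdots,\qquad y(s)=\xi_2s^{d\beta}+\cdots,\qquad\xi_1\xi_2\ne0 .$$

Replacing $s$ by $s^2$, we make $d\alpha$ and $d\beta$ even.

Let $\sum t^j\varphi_j$ be the part of $F$ of least weight $D$. By (2), $D\le8$ and Lemma 3.5 applies. The polynomial

$$E(s,x,y)=s^{-dD}F(s^d,s^{d\alpha}x,s^{d\beta}y)$$

is nonnegative near each point $(0,\theta)$, $\theta\in R^2$, and $E(0,\cdot)=\varphi$. Our series has the form $s^{dD}E(s,\xi+O(s))$. It is good if $\varphi(\xi)\ne0$.

If $D=8$, apply Lemma 3.5 to the part of least weight of $F-\eta t^8$, with $\eta>0$ small. Then $\varphi(\xi)-\eta$ is sos, so $\varphi(\xi)\neq0$.

We may therefore assume that $D<8$ and $\varphi(\xi)=0$. Let $j$ be the least index with $\varphi_j\neq0$. Write $\sum t^i\varphi_i=t^jP$, so that $\deg_tP\le7-j\le3$. As the $\xi_i$ are invertible, only zeros in the torus $xy\ne0$ matter in (B1) and (B2).

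*Case A: $\deg_tP\le1$.* Both $\varphi_j$ and $\varphi_{j+1}$ are nonnegative. Their common zeros in the torus form finitely many curves $\zeta=\gamma$. By (B2) we may assume that $\zeta(\xi)=\gamma\in R$. The irreducible binomial $x^p-\gamma y^q$ changes sign, so its square divides both polynomials.

If its fourth power divides both, then $p=q=1$, because the degrees are at most 7. In $B$, the element $\gamma=\xi_1/\xi_2$ belongs to both $R$ and $R'$. Replace $F$ by $F(t,x+\gamma y,y)$ and $x(s)$ by $x(s)-\gamma y(s)$, and start the proof again. The series is unchanged. Now $x(s)=0$ or $\alpha>\beta$, so this possibility cannot recur.

Otherwise, choose a monomial $\sigma$ such that $\zeta,\sigma$ generate all Laurent monomials, and put $u=\zeta-\gamma$. Then $\varphi=\lambda u^2+O(u^3)$ with

$$\lambda=c_0\sigma^{i_0}+c_1\sigma^{i_1}.$$

The two terms come from $\varphi_j$ and $\varphi_{j+1}$. They are nonnegative and not both zero, and if both are present then $i_0\ne i_1$. So $\lambda$ is positive and squarefree in $R[\sigma,\sigma^{-1}]$, and Lemma 3.4 applies.

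*Case B: $\deg_tP\ge2$.* Then $j\le5$, so the nonnegative polynomial $\varphi_j$ has degree at most 4. Its weight is $D-j<4$.

We claim that $P(\cdot,\theta)\ne0$ for every $\theta$ in the torus. Otherwise $h=x^p-\zeta(\theta)y^q$ divides $P$, and so does $h^2$. The quotient $P/h^2$ has degree at least 2 in $t$, and hence weight at least 2. Thus $\varphi_j/h^2$ is nonconstant and nonnegative. This forces $\deg h=1$, $\alpha=\beta$ and $\deg(\varphi_j/h^2)=2$. Then $2\alpha\ge2$ and $D-j=4\alpha\ge4$, a contradiction.

At a zero $\theta$ of $\varphi$ in the torus, $P(\cdot,\theta)$ is therefore a nonzero polynomial of degree at most 3, nonnegative for $t>0$. Its root $t=1$ is exactly double. By weighted homogeneity, $\varphi$ has order 2 at $\theta$. If there are finitely many such zeros, apply (B2) and then Lemma 1.4(ii) to $E$.

Otherwise, some irreducible factor $h$ of $P$ has a two-dimensional zero set in $\Omega=\{t>0,\ xy\ne0\}$. It changes sign there, so $P=h^2P_1$. The factor $h$ is weighted homogeneous, and by the claim it involves $t$. Hence

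$$h=h_0-th_1,\qquad\deg_tP_1\le1 .$$

A zero of $P_1$ in $\Omega$ would contradict the claim, since $P_1\ge0$ there. So $h(1,\xi)=0$ by (B1). From $\varphi_j=h_0^2P_1(0,\cdot)$ we get

$$\deg h_0\le2,\qquad1\le\operatorname{wt}h_0=1+\operatorname{wt}h_1<2 .$$

There are three possibilities, and in each of them we apply Lemma 3.4.

(a) *$h_0$ contains a linear monomial, say $x$.* Then $\alpha\ge1$, and we may scale so that $h(1,x,y)=x-\rho(y)$ with $\rho$ a polynomial. The nonnegative polynomial $P_1(0,\cdot)$ has degree at most 2 and weight less than 2. It is therefore constant, or equal to $c_0y^2$ with $\beta<1$. In the latter case the coefficient of $t$ in $P_1$ has weight $2\beta-1<\beta$, so it is constant. Thus $P_1(1,\cdot)=c_0y^2+c_1$ with $c_0,c_1\ge0$ not both zero. Take $\sigma=y$ and $u=x-\rho(y)$.

(b) *$h_0$ is a quadratic form and $h_1$ is constant.* Then $P_1$ is constant, and after scaling $\varphi=c(h_0-1)^2$. If $h_0$ has rank 2, the conic $h_0=1$ is an ellipse or a hyperbola. Its coordinate ring is one of the two rings of Lemma 3.4. Write $(x,y)$ as $1+u$ times a point of the conic. Along the arc this is possible by the binomial series for $\sqrt{h_0}$, and we get $\lambda=4c$. If $h_0=\ell^2$, assume by (B2) that $\ell(\xi)=\pm1$. Take $u=\ell\mp1$, and let $\sigma$ be one of $x,y$ that is independent of $\ell$.

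(c) *$h_0$ is a quadratic form and $h_1$ is not constant.* Again $P_1$ is constant. Every variable in $h_1$ has weight at most $\operatorname{wt}h_1<\frac12\operatorname{wt}h_0\le\max(\alpha,\beta)$. So $\alpha\ne\beta$, say $\alpha>\beta$, and $h_1$ is a multiple of some $y^b$. Then $h_0$ is a single term, and irreducibility of $h$ makes it a multiple of $x^2$. Hence $\varphi=c(x^2-\gamma y^b)^2$. Put $\zeta'=x^2y^{-b}$ for odd $b$, and $\zeta'=xy^{-b/2}$ for even $b$. By (B2) we may assume that $\zeta'(\xi)=\gamma'\in R$. Take $u=\zeta'-\gamma'$ and a complementary monomial $\sigma$. Then $\lambda$ is a positive multiple of an even power of $\sigma$.

The series is good in every case. This completes the proof, and with it the proof of Theorem 1.3. □

## Conclusions

For $C^k$ data and finitely many constraints, the multipliers of the order-$k$ Lagrangian condition in one direction always have a semidefinite description exactly when $k\le\kappa(n)$. Up to order four the description is explicit and has polynomial size. Beyond $\kappa(n)$, none exists in general, even for a polynomial problem with one critical ray. The positive results for $k>4$ rely on logical compactness, and we have obtained no bound on the size of those descriptions.
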